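# Swarm-based optimization with jumps and pairwise consensus: polynomial complexity on convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for swarm methods usually rest on the Laplace principle and give no polynomial bound on the work of a finite swarm, even for convex objectives. We study the velocity-jump swarm of Borghi, Im and Pareschi with its noise term switched off. The consensus point is computed from two randomly drawn particles, with weights that only record whether they lie below a decreasing threshold. The drift is tuned slightly above $2/3$ of the jump frequency, and the selection strength and time step are small. We prove that this finite, time-discrete swarm minimizes every continuous convex function on a convex body in $\mathbb R^d$, to relative accuracy $\varepsilon$ and with probability $1-\delta$. The numbers of particles and steps are polynomial in $d$, $1/\delta$ and $\log(R/(r\varepsilon))$. Here $r$ and $R$ are the radii of known concentric inner and outer balls, and the swarm starts as a small Gaussian cloud at their centre. No smoothness or conditioning assumption is made. The algorithm uses only membership tests and comparisons, and it never forms a matrix: the asynchrony of the jumps makes the swarm take the shape of the sublevel sets. The degree of the polynomial is a universal constant, which we do not compute.

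**Keywords:** swarm-based optimization, BGK model, propagation of chaos, convex optimization, polynomial complexity

**MSC codes:** 65K10, 90C25, 90C56, 65C35, 82C40

## 1 Introduction

Swarm methods are popular because they ask for very little: a population of candidate solutions, values of the objective, and an update made of a few vector operations. Particle Swarm Optimization (PSO) [1] and differential evolution [2] are classical examples. Since the introduction of Consensus-Based Optimization (CBO) [3], such methods have been studied as interacting particle systems, and their many-particle limits have been shown to approach global minimizers [4].

Borghi, Im and Pareschi [5] proposed a second-order swarm in which each particle flies straight and, at random times, takes a new velocity aimed at the consensus point. They describe it by a kinetic equation of BGK type. For non-degenerate Gaussian noise in a bounded domain, they prove propagation of chaos and convergence of the kinetic model. Later work on related models treats stable noise [6], PSO [7], links with evolution strategies [8], and uniform-in-time particle approximations [9].

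These results leave open how much work a finite swarm needs. The usual convergence proof relies on the Laplace principle: a small mass near the minimizer is amplified by the weights $e^{-\alpha\mathcal F}$. This requires a large $\alpha$, while the constants of the particle approximation grow at least exponentially in $\alpha$. For objectives that separate along the coordinate axes, Bonandin, Riedl and Veneruso [10] reduce the dimension dependence of $\alpha$ to the size of the blocks. They ask for a swarm that learns the right axes by itself; see also [11]. Geometry is normally learned through an explicit covariance matrix, as in CMA-ES [12] and consensus-based sampling [13]. Rates for comparison-based search are known under scaling-invariance or smoothness assumptions [14, 15].

Convex optimization is a natural test. It can be solved from function values in time polynomial in the dimension and in $\log(1/\varepsilon)$, by the ellipsoid method [16], by random walks [17, 18] and by faster cutting-plane methods [19]. These algorithms compute changes of coordinates or store cutting planes. We ask whether a swarm can obtain a guarantee of the same kind from its own motion. Our contributions are the following.

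i) We consider the update of [5] without noise, with a consensus point formed from a random pair of particles and with threshold weights. Its BGK model is critical when the ratio of drift to jump frequency is $2/3$. At this ratio, and without selection, it has a heavy-tailed equilibrium for every mean and covariance.

ii) We prove that near the critical ratio, with weak selection and a small time step, the finite swarm follows a closed slow equation for its mean and covariance. All parameters depend polynomially on the dimension.

iii) We prove that, for suitable parameters and Gaussian initial data, the swarm minimizes every continuous convex function on a convex body with known inner and outer balls. The cost is polynomial in $d$, $1/\delta$ and $\log(R/(r\varepsilon))$ (Theorem 4.1). To our knowledge, no such bound has been published for a consensus-based or particle swarm dynamics.

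iv) In the same setting, we show that at least half of the time a dilate of the covariance ellipsoid approximates the current sublevel set, up to a factor polynomial in $d$.

The result concerns what a swarm can do. It does not compete with the running times of [16–19].

Several ideas come from elsewhere. Random batches and binary interactions were used for CBO in [20, 21], and affine-invariant ensemble moves appear in [22]. Our threshold rule is adapted from nested sampling [23]. The genealogical argument goes back to McKean [24] and to Graham and Méléard [25]. The link between Kac-type equations and smoothing transforms is developed in [26]. The slow equation is a heavy-tailed relative of the natural gradient flows of [27], and its geometry recalls the method of inscribed ellipsoids [28].

Section 2 presents the algorithm and its kinetic model. Section 3 proves the approximation result, and Section 4 proves the complexity bound. Section 5 lists what remains open.

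## 2 Swarm-based optimization with pairwise consensus and BGK description

### 2.1 Velocity jumps without noise

We wish to minimize $\mathcal F$ over a convex body $\mathcal D\subset\mathbb R^d$ with a given interior point $x_0$. Write
$$K(q)=\{x\in\mathcal D:\ \mathcal F(x)\le q\}.$$
We choose the unit of time so that the jump frequency is $\nu=1$, and we put $p=1-e^{-\Delta t}$. For $i=1,\dots,N$, with independent jumps,
$$
X^i_{k+1}=X^i_k+\Delta t\,V^i_{k+1},\qquad
V^i_{k+1}=\begin{cases}V^i_k&\text{with prob. }1-p,\\ \lambda(X^\alpha_k-X^i_k)&\text{with prob. }p.\end{cases}\tag{2.1}
$$
At each step two labels are drawn independently and uniformly from $\{1,\dots,N\}$. If $x,x'$ are the positions of these particles and $q$ is the current threshold, the consensus point is
$$
X^\alpha_k=\frac{\omega(x)\,x+\omega(x')\,x'}{\omega(x)+\omega(x')},\qquad \omega(x)=\exp\big(-\alpha\,\mathbf 1_{\{x\notin K(q)\}}\big).\tag{2.2}
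$$

The run consists of $M$ *stages* of $T$ steps, and stage $j$ uses the threshold $q_j$. Initially $K(q_0)=\mathcal D$; we write $q_0=\max_{\mathcal D}\mathcal F$, but this number need not be known. At the end of stage $j$ we draw $S$ further particles uniformly, called *probes*. The new threshold $q_{j+1}$ is the largest value of $\mathcal F$ at a probe lying in $K(q_j)$, or $q_j$ if there is no such probe. The output $\hat x$ is the best point of $\mathcal D$ among $x_0$ and the drawn positions. Thus $\mathcal F(\hat x)\le q_M$.

The initial positions and velocities are all independent, with
$$X_0^i\sim\mathcal N(x_0,r_0^2I),\qquad V^i_0\sim\mathcal N\big(0,\tfrac23r_0^2I\big).$$
We parametrize selection and drift by two small numbers $\theta,\eta>0$:
$$
\theta=\tanh(\alpha/2),\qquad \lambda=\frac2{3-2\theta\eta}.\tag{2.3}
$$
With $U=K(q)^c$, formula (2.2) becomes
$$
X_k^\alpha=\tfrac12(x+x')-\tfrac\theta2\big(\mathbf 1_U(x)-\mathbf 1_U(x')\big)(x-x').\tag{2.4}
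$$

**Remark 2.1.** Update (2.1) is that of [5] with $\sigma=0$, and random batches are suggested there. We change the weights, and we do not project onto $\mathcal D$. The dynamics commutes with invertible affine maps. If all particles jumped at every step, all differences $X^i-X^j$ would be multiplied by the same scalar. Any change in the shape of the swarm therefore comes from the persistence of the velocities.

### 2.2 The kinetic model and its moments

When $\Delta t$ is small, different particles read different consensus points. Formally, the limit is the BGK equation
$$
\partial_tf+v\cdot\nabla_xf=\mathcal M[f]-f,\qquad \mathcal M[f](x,\cdot)=\rho(x)\,\mathrm{Law}\big(\lambda(Y-x)\big).\tag{2.5}
$$
Here $\rho$ is the position marginal of $f$, and $Y$ is the consensus point of two independent samples from $\rho$.

For $(X,V)\sim f$ we write
$$m=\mathbb EX,\quad u=\mathbb EV,\quad\Sigma=\mathrm{Cov}(X),\quad P=\mathrm{Cov}(X,V),\quad \Gamma=\mathrm{Cov}(V),\quad Q=\Gamma-\tfrac23\Sigma.$$
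If $P$ is symmetric initially, it stays so. With $y=Y-m$,
$$
\dot m=u,\quad \dot u=\lambda\mathbb Ey-u,\quad\dot\Sigma=2P,\quad\dot P=\Gamma-\lambda\Sigma-P,\quad\dot\Gamma=\lambda^2\Sigma+\mathbb E(\lambda y-u)^{\otimes2}-\Gamma.\tag{2.6}
$$

We call (2.5) with $\alpha=0$ and $\lambda=2/3$ the *neutral equation*. It is the only continuous-time equation used in the proofs. Its jump rule is linear, so it is well posed by Picard iteration in the Wasserstein distance $\mathcal W_1$, and it propagates moments. In this case $\mathbb Ey=0$ and $\mathbb Ey^{\otimes 2}=\Sigma/2$. By (2.6), its first and second moments are constant in time if initially $u=0$ and $P=Q=0$.

### 2.3 Equilibrium and slow dynamics

Let $\tau$ be a standard exponential variable, representing the time since the last jump, and let $A_\tau=1-2\tau/3$. A stationary position of the neutral equation satisfies
$$
Z\overset d=A_\tau Z_0+\tfrac\tau3(Z_1+Z_2),\tag{2.7}
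$$
with independent copies $Z_i$ of $Z$. We look for $Z=\sqrt W\,G$, where $G\sim\mathcal N(0,I)$ is independent of $W$ and
$$
W\overset d=A_\tau^2W_0+\tfrac{\tau^2}9(W_1+W_2).\tag{2.8}
$$

We use the following known result; see [29] for existence and [30, Theorem 2.2] for the tail. Let $T_0,T_1,T_2$ be positive, possibly dependent, random variables with continuous laws and all moments finite. Suppose that $\mathbb E\sum T_i=\mathbb E\sum T_i^\chi=1$ for some $\chi>1$. Then $W\overset d=\sum T_iW_i$ has a nonnegative solution with mean one, and $t^\chi\,\mathbb P(W>t)$ has a finite positive limit as $t\to\infty$.

**Lemma 2.1.** *Let $\Phi(s)=\mathbb E[|A_\tau|^s+2(\tau/3)^s]$. There is $\chi>1$ such that $\Phi<1$ on $(2,2\chi)$. Equation (2.8) has a solution $W>0$ with $\mathbb EW=1$ and*
$$c\,t^{-\chi}\le\mathbb P(W>t)\le C\,t^{-\chi}\qquad(t\ge1),$$
*for some constants $c,C>0$. Moreover, the law of $W$ dominates $c\,t^{-\chi-1}dt$ on $[1,\infty)$.*

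*Proof.* We have $\Phi(2)=1-\frac43+\frac89+\frac49=1$. Put $\ell_0=\mathbb E[\tau^2\log\tau]=3-2\gamma_{\rm Euler}<1.846$. The derivative $\Phi'(2)$ is the sum of
$$
\begin{aligned}
2\,\mathbb E\big[(\tau/3)^2\log(\tau/3)\big]&=\tfrac29(\ell_0-2\log3)<-0.078,\\
\mathbb E\big[A_\tau^2\log|A_\tau|;\,A_\tau<0\big]&=\tfrac49e^{-3/2}\big(\ell_0+2\log\tfrac23\big)<0.103,\\
\mathbb E\big[A_\tau^2\log A_\tau;\,A_\tau>0\big]&\le\tfrac32e^{-3/2}\int_0^1a^2\log a\,da<-0.037.
\end{aligned}
$$
Thus $\Phi'(2)<0$. Since $\Phi$ is strictly convex and tends to infinity, there is a unique $\chi>1$ with $\Phi(2\chi)=1$. The quoted result gives $W$ and the tail bounds. Also $\mathbb P(W=0)=\mathbb P(W=0)^3$, so $W>0$ almost surely.

Fix $t\ge1$. For a large constant $C'$, the event $\{t\le W_0\le C't,\ W_1+W_2\le4\}$ has probability at least $ct^{-\chi}$. On this event, the right side of (2.8) is a $Ct$-Lipschitz function of $\tau\in[0,3/2]$. It runs from a value at least $t$ to a value at most $1$. Hence the law of $W$ dominates $ct^{-\chi-1}$ times Lebesgue measure on $[1,t]$. ∎

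From now on we fix $s\in(2,\min\{3,2\chi\})$ and put $\gamma=2\chi-2$. Let $\varphi_w$ be the density of $\mathcal N(0,wI)$, and define the probability densities
$$
\rho_*=\mathbb E\,\varphi_W,\qquad \pi=\mathbb E[W\varphi_W].\qquad\text{Then}\quad\nabla\pi(z)=-z\rho_*(z)\quad(z\ne0).\tag{2.9}
$$
The law $\rho_*$ solves (2.7). It has mean zero, covariance $I$ and $s$-th moment at most $Cd^{s/2}$. For a closed convex set $K$ we put
$$
\beta=\rho_*(K^c),\quad J=\pi(K^c),\quad b=\int_{K^c}z\,\rho_*,\quad \Omega=\int_{K^c}zz^\top\rho_*,\quad H=\Omega-JI.\tag{2.10}
$$

Section 3 shows that weak selection moves the swarm slowly through the affine images of $\rho_*$. In coordinates where the current mean is $0$ and the current covariance is $I$, the motion is, after a change of time scale,
$$
\dot m=-\tfrac74\,b,\qquad\dot\Sigma=(\eta+\beta)I-\Omega.\tag{2.11}
$$
At rest we have $b=0$ and $\Omega\propto I$. These are John's conditions for the largest inscribed ellipsoid [31], with the tail of the swarm in place of the contact points.

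## 3 Propagation of chaos and averaging

### 3.1 Notations and preliminaries

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $B_t$ for the closed ball of radius $t$ about the origin. The parameters will be powers of one large integer $n\ge d$. The constants $C,c>0$ are universal and may change from line to line. In particular, they do not depend on the exponents of these powers. Polynomial factors in $d$ are written $n^C$.

In this section we condition on the drawn labels. We assume that they are all distinct and that at least two particles are never drawn. This holds with high probability for the values of $N$ used in Section 4.

Let $f_k$ be the law at step $k$ of a particle following (2.1), when $X^\alpha_0,\dots,X^\alpha_{k-1}$ are regarded as given. Let $\rho_k$ be its position marginal. Both are random. They are measurable with respect to the $\sigma$-field $\mathcal G_k$ generated by all positions drawn before the pair of step $k$.

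**Lemma 3.1.** *At step $k$, conditionally on the positions drawn so far, the particles not yet drawn are independent with common law $f_k$.*

*Proof.* By induction, the drawn positions, thresholds and consensus points are functions of the initial data and jump indicators of the drawn particles. The data of the other particles are independent of these. The state of each other particle is one fixed function of its own data and of the consensus points. ∎

The *frame* of a law $f$ is given by the coordinates $\Sigma^{-1/2}(x-m)$ and $\Sigma^{-1/2}v$. Frames that differ by an orthogonal map are equivalent for our purposes. In given coordinates we put
$$\mathfrak d(f)=|u|+|P|+|Q|,\qquad \mathfrak m(f)=\int(|x|^s+|v|^s)\,df.$$
Given $L\ge1$, we call $f$ *regular* if $\mathfrak d(f)\le\theta^{1/2}$ and $\mathfrak m(f)\le L$ in its own frame.

Finally, Pinsker's inequality for Gaussians, applied conditionally on $W$, gives
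$$
\rho_*\big(K\setminus(1-t)K\big)\le C\sqrt d\;t\qquad(0<t<1)\tag{3.1}
$$
for every convex set $K$ containing the origin.

### 3.2 Assumptions and main results

**Assumption 3.1.**

- (A1) $\mathcal D$ is compact and convex, and $x_0+B_r\subset\mathcal D\subset x_0+B_R$.
- (A2) $\mathcal F:\mathcal D\to\mathbb R$ is continuous and convex.

Let $x^*$ be a minimizer and $\mathcal F^*=\mathcal F(x^*)$. For $q>\mathcal F^*$, convexity gives $\{\mathcal F=q\}\subset\partial K(q)$. Hence the mass of $K(q)$ under any probability density is continuous in $q\in[\mathcal F^*,\infty)$.

**Theorem 3.1 (One stage).** *There are universal constants $C_1,c_1>0$ such that for every $a>0$ there exist $a_1,a_2,a_3,n_0>0$ with the following property. Let Assumption 3.1 hold, and let $n\ge\max\{n_0,d\}$, $\eta\in(0,1)$ and $n^{-a}\le h\le n^{-C_1}$. Set*
$$L=n^{a_1},\qquad\theta=n^{-a_2},\qquad\Delta t=n^{-a_3},\qquad T=\Big\lceil\frac{21h}{8\theta\Delta t}\Big\rceil.$$
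*Consider a stage with threshold $q$, and count its steps from $0$. Suppose that $f_0$ is regular and that $K=K(q)$ contains $B_2$ in the frame of $f_0$. Use this frame, and define (2.10) in it. Then, given the past, the following hold with probability at least $1-n^{-a}$.*

*(i) $f_T$ is regular, and $|m_T|+|\Sigma_T-I|\le1/4$.*

*(ii) The stage is approximately an Euler step of (2.11):*
$$\big|m_T+\tfrac74hb\big|+\big|\Sigma_T-I-h\big((\eta+\beta)I-\Omega\big)\big|\le n^{C_1}h^{1+c_1}.$$

*(iii) Let $\rho_*^T$ be the image of $\rho_*$ under $z\mapsto m_T+\Sigma_T^{1/2}z$. For all $q'\le q$ with $K(q')\supset B_2$,*
$$|\rho_T(K(q'))-\rho_*^T(K(q'))|\le n^{-a}.$$

### 3.3 Proof of Theorem 3.1

We first pass from smooth test functions to convex sets. The norm $\|\phi\|_{C^3}$ bounds $\phi$ and its derivatives up to order three.

**Lemma 3.2.** *Let $K\supset B_1$ be closed and convex, and let $\psi$ be one of $1$, $z_i$, $z_iz_j$.*

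*(a) For $0<t\le1/4$ there are functions $\phi_1,\phi_2$ with $\|\phi_l\|_{C^3}\le(n/t)^C$ such that every probability measure $\mu$ satisfies*
$$
\Big|\int_{K^c}\psi\,d(\mu-\rho_*)\Big|\le\sum_{l=1,2}\Big|\int\phi_l\,d(\mu-\rho_*)\Big|+n^Ct^c\Big(1+\int|z|^sd\mu\Big).
$$

*(b) Let $e=|m|+|\Sigma-I|\le1/4$. If $K$ is rewritten in the frame $(m,\Sigma)$, each quantity in (2.10) changes by at most $n^Ce^c$. Moreover, $J$ changes by*
$$m\cdot b+\tfrac12\operatorname{tr}\big((\Sigma-I)H\big)+O(n^Ce^{1+c}).$$

*Proof.* (a) Use a product mollifier supported in $B_t$. Let $v_1$ be the mollification of $\mathbf 1_{K^c}$, and $v_2$ that of the indicator of $(1+2t)K\setminus(1-2t)K$. Since $B_t\subset tK$, we have $|\mathbf 1_{K^c}-v_1|\le v_2$, and $v_2$ vanishes outside $(1+3t)K\setminus(1-3t)K$.

Let $v_0$ be a smooth cutoff that equals one on $B_{t^{-1/4}}$ and vanishes outside $B_{2t^{-1/4}}$. Put $\phi_1=\psi v_0v_1$ and $\phi_2=4t^{-1/2}v_0v_2$. Then
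$$|\psi\mathbf 1_{K^c}-\phi_1|\le\phi_2+t^{(s-2)/4}|z|^s.$$
By (3.1), $\int\phi_2\,\rho_*\le C\sqrt{dt}$. This gives (a).

(b) Apply (a) to the image $\mu$ of $\rho_*$ under $z\mapsto m+\Sigma^{1/2}z$. We have $\mathcal W_1(\mu,\rho_*)\le Ce$. Taking $4t$ to be a small power of $e$ proves the claim for $\beta$, $b$ and $\Omega$.

In the new frame,
$$J=\int_{K^c}\det\Sigma^{-1/2}\,\pi\big(\Sigma^{-1/2}(x-m)\big)\,dx.$$
By (2.9), its differential at $(0,I)$ is $b\cdot dm+\frac12\operatorname{tr}(H\,d\Sigma)$. Differentiation under the integral is justified by conditioning on $W$. The same formula holds at every other point, in the frame of that point. Since $|b|+|H|\le n^C$, the function $J$ is $n^C$-Lipschitz. This proves the first claim for $J$ and $H$. Integrating the differential along the segment from $(0,I)$ to $(m,\Sigma)$ gives the expansion. ∎

The next lemma shows that the swarm quickly forgets everything except its mean and covariance.

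**Lemma 3.3.** *Let $\theta,\Delta t\le c$. Suppose that the steps $k,\dots,k+\ell-1$ belong to one stage, and that $w=\ell\Delta t\ge1$. Work in the frame of $f_k$, and assume $\mathfrak d(f_k)\le2\theta^{1/3}$. Then every $\mathcal G_k$-measurable test function with $\|\phi\|_{C^3}\le1$ satisfies*
$$
\mathbb E\Big[\Big|\int\phi\,d(\rho_{k+\ell}-\rho_*)\Big|\ \Big|\ \mathcal G_k\Big]\le n^C\Big(\mathfrak m(f_k)\,e^{-cw}+e^{Cw}\big(\theta^{1/3}+\Delta t^{1/2}\big)\Big).
$$

*Proof.* **Step 1: genealogies.** Condition on $\mathcal G_k$ and put $g_0=f_k$. Let $g_{i+1}$ be the law after one step of (2.1) of a particle with law $g_i$, when its consensus point is formed from two further independent samples of $g_i$.

Take two particles that are never drawn, and follow their lines backwards from step $k+\ell$ to step $k$. When a line jumps, add the lines of the two particles drawn at that step. Each line jumps independently with probability $p$ per step. By Lemma 3.1, the states of the lines at step $k$ are independent with law $f_k$, and they are independent of the later jump indicators.

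Unless two lines jump at the same step, the result coincides with two independent trees whose roots have law $g_\ell$. For independent trees, the number $\xi_i$ of lines after $i$ backward steps satisfies $\mathbb E\xi_{i+1}^2\le(1+8p)\mathbb E\xi_i^2$. The probability of a simultaneous jump is therefore at most
$$\sum_{i<\ell}p^2\,\mathbb E\xi_i^2\le C\Delta t\,e^{8w}.$$
The joint law of the two particles is within this total variation distance of $g_\ell\otimes g_\ell$. Given $\mathcal G_{k+\ell}$, they are independent with law $f_{k+\ell}$. Expanding the square gives
$$
\mathbb E\Big[\Big(\int\phi\,d\rho_{k+\ell}-\int\phi(x)\,dg_\ell\Big)^2\ \Big|\ \mathcal G_k\Big]\le C\Delta t\,e^{8w}.\tag{3.2}
$$

**Step 2: removal of selection.** For $(X,V)\sim f_k$, let $\tilde f_0$ be the law of $(X,\tilde V)$, where
$$\tilde V=\sqrt{2/3}\,(\Gamma-P^2)^{-1/2}(V-u-PX).$$
Then $\mathfrak d(\tilde f_0)=0$, $\mathfrak m(\tilde f_0)\le C\mathfrak m(f_k)$ and $\mathcal W_1(\tilde f_0,f_k)\le C\theta^{1/3}$. Let $\tilde f_t$ solve the neutral equation. Its position marginal $\mu_t$ has mean zero and covariance $I$ for all $t$.

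Let $\mathcal S$ be the map $g_i\mapsto g_{i+1}$ with $\alpha=0$ and $\lambda=2/3$. Coupling the jumps and the samples gives three estimates.

- The map $\mathcal S$ is $(1+C\Delta t)$-Lipschitz in $\mathcal W_1$.
- By (2.3) and (2.4), $\mathcal W_1(g_{i+1},\mathcal Sg_i)\le C\theta\Delta t\int|x|\,dg_i$.
- $\mathcal W_1(\mathcal S\tilde f_t,\tilde f_{t+\Delta t})\le C\sqrt d\,\Delta t^2$. Indeed, one jump has probability $O(\Delta t)$, and moving it to the start of the step costs $O(\sqrt d\,\Delta t)$. Several jumps contribute $O(\sqrt d\,\Delta t^2)$.

Since $\int|x|\,dg_i\le\sqrt d+\mathcal W_1(g_i,\tilde f_{i\Delta t})$, Grönwall's inequality yields
$$
\mathcal W_1(g_\ell,\tilde f_w)\le n^Ce^{Cw}(\theta^{1/3}+\Delta t).\tag{3.3}
$$

**Step 3: relaxation.** We use Zolotarev's metric [32]. Let $\zeta(\mu,\mu')$ be the supremum of $|\int\phi\,d(\mu-\mu')|$ over functions satisfying $\|\nabla^2\phi(x)-\nabla^2\phi(x')\|_{\rm op}\le|x-x'|^{s-2}$. This distance is convex under mixtures. It does not increase when a common independent vector is added, and multiplication of both variables by a scalar $A$ multiplies it by $|A|^s$. If the first two moments agree, Taylor's formula bounds it by the sum of the $s$-th moments.

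Let $\mathcal T_\tau\mu$ be the law of $A_\tau Z_0+\frac\tau3(Z_1+Z_2)$, for fixed $\tau$ and independent $Z_i\sim\mu$. Conditioning on the last jump, and using (2.7), we get
$$
\begin{aligned}
\mu_t&=e^{-t}\,\mathrm{Law}(X+t\tilde V)+\int_0^te^{-\tau}\,\mathcal T_\tau\mu_{t-\tau}\,d\tau,\\
\rho_*&=e^{-t}\int_0^\infty e^{-\tau}\,\mathcal T_{t+\tau}\rho_*\,d\tau+\int_0^te^{-\tau}\,\mathcal T_\tau\rho_*\,d\tau.
\end{aligned}
$$
The two laws multiplied by $e^{-t}$ both have mean zero and covariance $(1+\frac23t^2)I$. So the locally bounded function $\zeta_t=\zeta(\mu_t,\rho_*)$ satisfies
$$
\zeta_t\le n^C\mathfrak m(f_k)(1+t)^se^{-t}+\int_0^te^{-\tau}\big(|A_\tau|^s+2(\tau/3)^s\big)\,\zeta_{t-\tau}\,d\tau.
$$
The kernel has mass $\Phi(s)<1$. Its mass stays below one after multiplication by $e^{c\tau}$, for small $c$. Hence $\zeta_t\le n^C\mathfrak m(f_k)e^{-ct}$. Together with (3.2) and (3.3), this proves the lemma. ∎

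*Proof of Theorem 3.1.* We work in the frame of $f_0$. Let $k_*$ be the first $k\le T$ at which
$$|m_k|+|\Sigma_k-I|>\tfrac14\qquad\text{or}\qquad\mathfrak d(f_k)>\theta^{1/3},$$
and put $k_*=\infty$ if there is none. We choose the parameters in the order $L,t,w,\theta,\Delta t$, where $t$ and $w$ are those of Lemmas 3.2 and 3.3. Up to rounding, $w$ is a multiple of $\log n$ and the others are powers of $n$. We require $\theta\le n^{-4a}\le h^4$. For large $n$ this gives $\theta^{-3/4}\le T\Delta t\le\theta^{-1}$.

**Step 1: moments of order $s$.** We claim that
$$
\mathbb E\big[\mathbf 1_{\{k\le k_*\}}\mathfrak m(f_k)\big]\le C\big(Le^{-ck\Delta t}+d^{s/2}\big).\tag{3.4}
$$
Take a particle that is never drawn. With probability $p_i=p(1-p)^{i-1}$, its last jump was at step $j=k-i$. In that case,
$$|X_k|\le|1-\lambda i\Delta t|\,|X_j|+\tfrac{1+\theta}2\lambda i\Delta t\,(|x|+|x'|),$$
where $x,x'$ were drawn at step $j$. Given $\mathcal G_j$, these three positions are independent with law $\rho_j$. On the event $\{j<k_*\}\supset\{k\le k_*\}$, their second moments are at most $Cd$.

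For nonnegative numbers we have
$$(t_0+t_1+t_2)^s\le\sum_lt_l^s+C\sum_{l\ne l'}t_l^{s-1}t_{l'}.$$
Since $s-1\le2$, the mixed terms are controlled by second moments. Thus $\mathfrak u_k=\mathbb E[\mathbf 1_{\{k\le k_*\}}|X_k|^s]$ satisfies
$$
\mathfrak u_k\le CL(1+k\Delta t)^se^{-k\Delta t}+Cd^{s/2}+\sum_{i=1}^kp_i\Big(|1-\lambda i\Delta t|^s+2\big(\tfrac{1+\theta}2\lambda i\Delta t\big)^s\Big)\mathfrak u_{k-i}.
$$
As $\theta,\Delta t\to0$, the total mass of this kernel tends to $\Phi(s)<1$. It stays uniformly below one with a weight $e^{ci\Delta t}$, for small $c$. Induction gives (3.4) for the positions. The bound for the velocities follows from $V_k=\lambda(X^\alpha_j-X_j)$, or from $V_k=V_0$ if there was no jump.

**Step 2: first and second moments.** Put $y=X^\alpha_k-m_k$, and use primes for step $k+1$. Update (2.1) gives exactly
$$
\begin{gathered}
u'=u+p(\lambda y-u),\qquad m'=m+\Delta t\,u',\qquad
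\Gamma'=(1-p)\Gamma+p\lambda^2\Sigma+p(1-p)(\lambda y-u)^{\otimes2},\\
P'=(1-p)P-p\lambda\Sigma+\Delta t\,\Gamma',\qquad\Sigma'=\Sigma+2\Delta t\,P'-\Delta t^2\,\Gamma'.
\end{gathered}\tag{3.5}
$$
For $k<k_*$, this is an Euler step of (2.6) with the expectations removed, up to a remainder $O(n^C\Delta t^2(1+|y|^2))$.

Let $\beta_k$, $b_k$, $\Omega_k$ be the integrals of $1$, $x-m_k$, $(x-m_k)^{\otimes2}$ over $K^c$ with respect to $\rho_k$. They are at most $n^C$ for $k<k_*$. By (2.4) and Lemma 3.1,
$$
\mathbb E[y\mid\mathcal G_k]=-\theta b_k,\qquad\mathbb E[y^{\otimes2}\mid\mathcal G_k]=\tfrac12\Sigma_k-\theta(\Omega_k-\beta_k\Sigma_k)+O(n^C\theta^2).\tag{3.6}
$$

Replace $\Delta t\,y$ and $\Delta t(\lambda y-u)^{\otimes2}$ by their conditional means. This produces martingales, which we stop at $k_*\wedge T$. Since $1<s/2<2$, Burkholder's inequality and (3.4) bound the moments of order $s/2$ of their maxima by
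$$n^CLT\Delta t^{s/2}\le n^CL\theta^{-1}\Delta t^{s/2-1}.$$
The expected sum of the absolute remainders is at most $n^C\Delta t/\theta$. Choose $\Delta t$ so that all these maxima and sums are at most $\theta$, except with probability $n^{-a}/4$. For the rest of this step we work on that event, with $k\le k_*\wedge T$.

Summation by parts in the equation for $u$ gives
$$|u_k|\le\theta^{1/2}e^{-k\Delta t}+n^C\theta.$$
In particular, $|u_k|^2\le n^C\theta$ and $\Delta t\sum_{i<k}|u_i|^2\le n^C\theta$.

Apart from martingales and remainders, the increments of $P$ and $Q$ are
$$\Delta t\,(Q-P)+O(n^C\theta\Delta t)\qquad\text{and}\qquad\Delta t\,\big(-Q-\tfrac43P\big)+O(n^C\theta\Delta t).$$
The linear part contracts the norm $(\frac43|P|^2+|Q|^2)^{1/2}$ by a factor at most $1-\Delta t/2$. Another summation by parts gives
$$
\mathfrak d(f_k)\le C\theta^{1/2}e^{-k\Delta t/2}+n^C\theta.\tag{3.7}
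$$

The slow variables are $m+u$ and $\Sigma+2P+2\Gamma=\frac73\Sigma+2P+2Q$. Up to remainders, their increments are
$$\lambda\Delta t\,y\qquad\text{and}\qquad2\Delta t\big((\lambda^2-\lambda)\Sigma+(\lambda y-u)^{\otimes2}\big).$$
By (2.3) we have $3\lambda^2-2\lambda=2\lambda^2\theta\eta$. Put $\vartheta=\frac8{21}\theta\Delta t$, so that $T\vartheta=h+O(\theta)$. Then (3.6) and (3.7) yield
$$
\begin{aligned}
m_k&=-\tfrac74\,\vartheta\sum_{i<k}b_i+O(n^C\theta^{1/2}),\\
\Sigma_k&=I+\vartheta\sum_{i<k}\big((\eta+\beta_i)\Sigma_i-\Omega_i\big)+O(n^C\theta^{1/2}).
\end{aligned}\tag{3.8}
$$
It follows that $|m_k|+|\Sigma_k-I|\le n^Ch$. If $C_1$ is large and $\theta$ is small, this bound and (3.7) exclude both stopping conditions. Hence $k_*=\infty$.

Estimate (3.7) also gives $\mathfrak d(f_T)\le n^C\theta$. Take $L=n^{a+C}$ with $C$ large. By (3.4) and Markov's inequality, $\mathfrak m(f_T)\le L$ in the frame of $f_T$, outside a further event of probability $n^{-a}/4$. This proves (i).

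**Step 3: closure.** Let $\ell\le k\le T$. On $\{k-\ell<k_*\}$, the set $K$ contains $B_1$ in the frame of $f_{k-\ell}$. In that frame, Lemma 3.2(a), Lemma 3.3 and (3.4) give
$$
\mathbb E\Big[\mathbf 1_{\{k\le k_*\}}\Big|\int_{K^c}\psi\,d(\rho_k-\rho_*)\Big|\Big]\le n^CLt^c+(n/t)^C\Big(Le^{-cw}+e^{Cw}\big(\theta^{1/3}+\Delta t^{1/2}\big)\Big).\tag{3.9}
$$
Choosing $t,w,\theta,\Delta t$ in this order makes the right side smaller than any prescribed negative power of $n$.

By Markov's inequality, outside an event of probability $n^{-a}/4$, the average over $k$ of the errors in (3.9) is at most $h$ for every $\psi$. All frames in the stage are within $n^Ch$ of the initial one. Lemma 3.2(b) therefore bounds the average over $\ell\le k<T$ of
$$|\beta_k-\beta|+|b_k-b|+|\Omega_k-\Omega|$$
by $n^Ch^c$. The first $\ell$ steps contribute at most $n^Cw\theta$ to (3.8). This proves (ii).

For (iii), let $\underline q$ be the least level with $K(\underline q)\supset B_2$. At step $T-\ell$, choose at most $Cn^a$ levels from $\underline q$ to $q$, including both. Choose them so that consecutive sublevel sets differ in $\rho_*$-mass by at most $n^{-a}/4$, in the frame of $f_{T-\ell}$.

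Estimate (3.9) applies to each of these sets, with $k=T$ and $\psi=1$. Outside an event of probability $n^{-a}/4$, all the errors are at most $n^{-a}/4$. By monotonicity, the error is at most $n^{-a}/2$ at every intermediate level. Finally, (3.5) shows that the frames at steps $T-\ell$ and $T$ differ by at most $n^Cw\theta^{1/3}$. For small $\theta$, Lemma 3.2(b) gives (iii). ∎

## 4 Convergence to the global minimum in polynomial time

### 4.1 Main result

**Theorem 4.1 (Main convergence theorem).** *There are a universal constant $C$ and a choice of $\alpha,\eta,\Delta t,T,S,M$ and $r_0/r$ as functions of one integer $n$, each lying between $n^{-C}$ and $n^C$, with the following property. Let Assumption 3.1 hold, let $\varepsilon,\delta\in(0,1)$, and let*
$$n\ge\max\Big\{C,\ d,\ \frac1\delta,\ \log\frac R{r\varepsilon}\Big\},\qquad N\ge n^C.$$
*Then, with probability at least $1-\delta$, the algorithm of Section 2.1 satisfies both of the following.*

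*(a) Its output obeys*
$$\mathcal F(\hat x)-\mathcal F^*\le\varepsilon\,\big(\max_{\mathcal D}\mathcal F-\mathcal F^*\big).$$

*(b) At the start of at least half of the stages $j$, the mean $m$ and covariance $\Sigma$ of the one-particle law $\rho_{jT}$ satisfy*
$$m+\varrho\,\Sigma^{1/2}B_1\ \subset\ K(q_j)\ \subset\ m+Cd^{\,1+1/\gamma}\varrho\,\Sigma^{1/2}B_1,$$
*where $\varrho>0$ depends only on $n$.*

The algorithm evaluates at most $M(2T+S)+1$ points and uses $O(dM(NT+S))$ operations on real numbers. For $N=\lceil n^C\rceil$, both counts are polynomial in $n$.

**Remark 4.1.** The algorithm is unchanged if $\mathcal F$ is composed with a strictly increasing function. The dependence on $\delta$ becomes logarithmic if one takes the best of several independent runs with $\delta=1/2$.

### 4.2 Proof of Theorem 4.1

Let $K$ be a convex body with the origin in its interior, and let $\mathbf n$ be its outer normal. By (2.9) and the divergence theorem on $K^c$,
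$$
b=\int_{\partial K}\mathbf n\,\pi\,dS,\qquad H=\int_{\partial K}z\,\mathbf n^\top\pi\,dS.\tag{4.1}
$$
The terms at infinity vanish along a sequence of spheres, because $\pi$ is integrable.

The first lemma uses the heavy tail produced by the random flight times.

**Lemma 4.1.** *There are universal constants $c_0\in(0,1]$ and $c_2,c_3>0$ with the following property. Let $\eta\le c_2d^{-\gamma/2}$, and let $K$ be compact and convex with $J\le\eta$. Put $\varrho=c_3\eta^{-1/\gamma}$. Then $\varrho\ge16$, and*
$$K\supset B_\varrho,\qquad\beta\le Cd\,\eta^{1+2/\gamma},\qquad\operatorname{tr}H\ge c_0J.$$

*Proof.* If $z\notin K$, then $K^c$ contains an open half-space at distance at most $|z|$ from the origin. By Lemma 2.1,
$$\eta\ge J\ge\mathbb P(G_1>1)\,\mathbb E[W;\,W>|z|^2]\ge c(1+|z|)^{-\gamma}.$$
This gives $K\supset B_\varrho$. For small $c_2$ we also have $\varrho\ge16$ and $\varrho^2\ge2d$.

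Now let $t\ge\varrho$, and condition on $G$. The event $\{d/10\le|G|^2\le2d\}$ has probability at least $c$. The tail and density bounds of Lemma 2.1 give
$$
\begin{gathered}
\rho_*(|z|>t)\le C(d/t^2)^\chi,\qquad c(d/t^2)^{\chi-1}\le\pi(|z|>t)\le C(d/t^2)^{\chi-1},\\
-t\,\frac{\partial}{\partial t}\,\pi(|z|>t)\ge c(d/t^2)^{\chi-1}.
\end{gathered}\tag{4.2}
$$
Evaluate these three quantities at the radial function of $K$, and average over directions. The results are $\beta$, $J$ and, by (4.1), $\operatorname{tr}H$. Thus $\beta\le Cd\varrho^{-2}J$ and $\operatorname{tr}H\ge c_0J$. ∎

The second lemma is a version of John's theorem for approximate rest points of (2.11).

**Lemma 4.2.** *Let $K$ be a convex body with the origin in its interior. Let $g>0$ and $\Lambda\ge C_2g^{-1/\gamma}$, where $C_2\ge1$ is a suitable universal constant. If*
$$
|H-gI|\le\frac g2\qquad\text{and}\qquad|b|\le\frac g{8\Lambda},\tag{4.3}
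$$
*then $K\subset B_{16d\Lambda}$.*

*Proof.* Let $De\in K$, with $|e|=1$ and $D>0$. On $\partial K$ we have $(z-De)\cdot\mathbf n\ge0$ and $z\cdot\mathbf n\ge0$. Hence $(e\cdot\mathbf n)_+\le z\cdot\mathbf n/D$. By (4.1) and (4.3),
$$
\int_{\partial K}|e\cdot\mathbf n|\,\pi\,dS=2\int_{\partial K}(e\cdot\mathbf n)_+\,\pi\,dS-e\cdot b\le\frac{2\operatorname{tr}H}D+|b|\le\frac{4dg}D+\frac g{8\Lambda}.\tag{4.4}
$$

We split the integral
$$e^\top He=\int_{\partial K}(e\cdot z)(e\cdot\mathbf n)\,\pi\,dS$$
at $|e\cdot z|=\Lambda$. The part with $|e\cdot z|\le\Lambda$ is at most $\Lambda$ times (4.4).

For the other part, write $z=te+z_\perp$, so that $|e\cdot\mathbf n|\,dS=dz_\perp$. On each line parallel to $e$, a positive contribution can only come from an upper endpoint with $t>\Lambda$ or a lower endpoint with $t<-\Lambda$. For $t>\Lambda$, (2.9) gives
$$t\,\pi(te+z_\perp)=t\int_t^\infty t'\rho_*(t'e+z_\perp)\,dt'\le\int_\Lambda^\infty t'^2\rho_*(t'e+z_\perp)\,dt'.$$
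The case $t<-\Lambda$ is symmetric. This part is therefore at most
$$\int_{|e\cdot z|>\Lambda}(e\cdot z)^2\rho_*\le C\Lambda^{-\gamma}\le g/8.$$
Altogether, $g/2\le e^\top He\le4dg\Lambda/D+g/4$. Thus $D\le16d\Lambda$. ∎

*Proof of Theorem 4.1.* At the start of each stage we write $K=K(q_j)$ in the current frame and define (2.10) there. Put
$$g=\eta-J,\qquad g_0=\frac{c_0\eta}{16d},\qquad\Lambda=C_2g_0^{-1/\gamma},\qquad\mathfrak a=\frac{g_0}{64\Lambda^2}\ge c\,(\eta/d)^{1+2/\gamma}.$$
We shall maintain the following property:
$$
\text{at the start of the stage, the one-particle law is regular and } g\ge g_0.\tag{4.5}
$$

**Step 1: parameters.** Take $\eta$ to be a negative power of $n$, so small that Lemma 4.1 applies and that its bound on $\beta$ gives
$$
\beta\le g_0,\qquad\frac{d\beta^2}{4g_0}\le Cd^4\eta^{1+4/\gamma}\le\frac{\mathfrak a}8.\tag{4.6}
$$
Next take $r_0/r$ to be a negative power of $n$ with $\pi(|z|>r/r_0)\le\eta/2$, which (4.2) allows. The initial law has $\mathfrak d=0$ and $\mathfrak m\le Cd^{s/2}$ in its frame. So (4.5) holds initially, with $g\ge\eta/2$.

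The remaining parameters are powers of $n$, up to rounding, chosen in this order:

- $h$, as small as Steps 2 and 3 require;
- $\mu\le h$, such that $\rho_*(A)\le\mu$ implies $\pi(A)\le h^2$ for every Borel set $A$;
- $S=\lceil n/\mu\rceil$;
- $M$, as large as Steps 3 and 4 require;
- $n^{-a}\le\min\{h,\ 1/(16S),\ 1/(4nM)\}$;
- $L,\theta,\Delta t,T$, as given by Theorem 3.1.

The choice of $\mu$ is possible because Hölder's inequality gives $\pi(A)\le(\mathbb EW^{s/2})^{2/s}\rho_*(A)^{1-2/s}$. There is no circularity, since $C_1$ and $c_1$ do not depend on $a$.

We also require $N\ge4nM^2(2T+S)^2$. Then the drawn labels are distinct except with probability $1/(4n)$, and we condition on such labels.

**Step 2: the invariant.** Consider a stage at which (4.5) holds. By Lemma 4.1, Theorem 3.1 applies. Suppose that its conclusions hold, and put
$$E=(\eta+\beta)I-\Omega=(g+\beta)I-H.$$
By part (ii) and Lemma 3.2(b), the change of frame changes $J$ by
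$$
h\Big(-\tfrac74|b|^2+\tfrac12\operatorname{tr}(EH)\Big)+O(n^Ch^{1+c}),\tag{4.7}
$$
where we may assume $c\le1$. This is $O(n^Ch)$. For small $h$ we therefore still have $J\le\eta$ in the new frame.

We next show that, in the new frame, lowering the threshold removes $\rho_*$-mass at most $\mu$, except with probability $e^{-n/2}$. There is nothing to prove if $\rho_*(K\setminus K(\mathcal F^*))\le\mu$. Otherwise choose $q^-$ with $\rho_*(K\setminus K(q^-))=\mu$.

The complement of $K(q^-)$ has mass at most $g_0+\mu$, which is less than $\rho_*(z_1>4)$. So $K(q^-)$ contains $B_4$ in the new frame, and hence $B_2$ in the old one. Part (iii) gives $\rho_T(K\setminus K(q^-))\ge\mu/2$. By Lemma 3.1, some probe falls in this set except with probability $e^{-S\mu/2}\le e^{-n/2}$. In that case $q_{j+1}>q^-$, as required.

The new threshold thus increases $J$ by at most $h^2$. So (4.7) also describes the total change of $J$ from one stage to the next. We distinguish two cases.

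If $g>2g_0$, this change is at most $n^Ch\le g_0$.

If $g\le2g_0$, then $J\ge\eta/2$, and Lemma 4.1 gives $\operatorname{tr}H\ge c_0\eta/2$. Hence $g+\beta\le3g_0\le\operatorname{tr}H/(2d)$, and
$$\operatorname{tr}(EH)\le(g+\beta)\operatorname{tr}H-\frac{(\operatorname{tr}H)^2}d\le-\frac{c_0^2\eta^2}{8d}.$$
By (4.7), $J$ decreases if $h$ is small.

In both cases (4.5) holds at the next stage. We say that a stage *fails* if one of the two exceptional events of this step occurs. The probability that some stage fails is at most $M(n^{-a}+e^{-n/2})$.

**Step 3: most stages are balanced.** Suppose that no stage fails. Call a stage *balanced* if (4.3) holds at its start. Consider the functional
$$\Psi=\tfrac12\log\det\Sigma+\log g,$$
with $\Sigma$ measured in the original coordinates. By part (ii) and (4.7), its increment over a stage is
$$
\frac hg\Big(\tfrac74|b|^2+\tfrac12\operatorname{tr}\big(E(gI-H)\big)\Big)+O\big(n^Cg_0^{-2}h^{1+c}\big).
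$$
Moreover,
$$\operatorname{tr}\big(E(gI-H)\big)=|gI-H|^2+\beta\operatorname{tr}(gI-H)\ge\tfrac12|gI-H|^2-\tfrac12d\beta^2.$$
Choose $h$ so that the error term is at most $h\mathfrak a/8$. By (4.6), the increment is then at least
$$\frac hg\Big(|b|^2+\tfrac14|gI-H|^2\Big)-\frac{h\mathfrak a}4.$$
In an unbalanced stage the first term is at least $h\mathfrak a$. If $M'$ stages are unbalanced, it follows that
$$\Psi_M-\Psi_0\ge h\mathfrak a\,(M'-M/4).$$

On the other hand, $m+\Sigma^{1/2}B_1\subset K\subset x_0+B_R$, so $\Psi_M\le d\log R+\log\eta$. Also $\Psi_0\ge d\log r_0+\log(\eta/2)$. For large $n$, these give $\Psi_M-\Psi_0\le n^3/4$. Taking $M\ge n^3/(h\mathfrak a)$, we obtain $M'\le M/2$.

In a balanced stage, Lemmas 4.1 and 4.2 give $B_\varrho\subset K\subset B_{16d\Lambda}$. Since $\Lambda/\varrho\le Cd^{1/\gamma}$, this proves (b).

**Step 4: progress in balanced stages.** Consider a balanced stage reached without failure, and suppose that the conclusions of Theorem 3.1 hold. In the frame at the end of the stage,
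$$B_{\varrho/2}\subset K\subset B_{32d\Lambda}.$$
Put $\kappa=64d\Lambda/\varrho\le n^C$. Since $x^*\in K$, we have $-x^*/\kappa\in K$. For $0<t\le1/(4\kappa)$, the convexity of $K$ and of $\mathcal F$ gives
$$
(1-t-t\kappa)K\ \subset\ (1-t)K+tx^*\ \subset\ K(q^+),\qquad q^+=q_j-t(q_j-\mathcal F^*).
$$

Take $t=c/(\kappa\sqrt d\,S)$, with $c$ small. By (3.1), $\rho_*(K\setminus K(q^+))\le1/(8S)$. The set $K(q^+)$ contains $B_4$, so part (iii) gives
$$\rho_T\big(K\setminus K(q^+)\big)\le\frac1{4S},\qquad\rho_T(K)\ge\frac78.$$
With probability at least $5/8$, the first probe lies in $K$ and no probe lies in $K\setminus K(q^+)$. Conditionally on the past at the start of the stage, we therefore have
$$
q_{j+1}-\mathcal F^*\le(1-t)(q_j-\mathcal F^*)\tag{4.8}
$$
with probability at least $5/8-n^{-a}\ge1/2$.

By Azuma's inequality, except with probability $e^{-M/128}$, the number of stages satisfying (4.8) is at least half the number of balanced stages reached without failure, minus $M/8$. If no stage fails, Step 3 shows that this number is at least $M/8$. The thresholds never increase. For $M\ge8n/t$ we obtain
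$$\mathcal F(\hat x)-\mathcal F^*\le q_M-\mathcal F^*\le e^{-n}(q_0-\mathcal F^*)\le\varepsilon\,(q_0-\mathcal F^*).$$
This is (a). For large $n$, the total exceptional probability is at most
$$\frac1{4n}+M\big(n^{-a}+e^{-n/2}\big)+e^{-M/128}\le\frac1n\le\delta.\qquad∎$$

## 5 Concluding remarks

A velocity-jump swarm with pairwise threshold consensus, tuned near its critical ratio, solves convex problems at polynomial cost. The jumps play two roles. They let different particles read different consensus points, which allows the covariance to change its shape. They also produce a heavy-tailed equilibrium, through which the swarm senses the boundary of the current sublevel set. The proof never uses mass near the minimizer, and $\alpha$ is small rather than large.

Several questions remain open. The proof separates many scales, so the resulting polynomial has a large degree, and we make no claim about practical performance. We do not know whether the theorem holds for the Gibbs weights $e^{-\alpha\mathcal F}$ of [5], or for a ratio $\lambda/\nu$ independent of the problem size. The number of particles grows polynomially with $\log(1/\varepsilon)$, so linear convergence of one fixed swarm is not established. Finally, convexity is used both to control the sublevel sets and to obtain (4.8), and multimodal objectives would need a different argument.
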